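# On the Highest Local Maximum of an Unbounded Likelihood: Mixtures of Probabilistic PCA and Other Tame Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of probabilistic principal component analysers (PPCA) has no maximum likelihood estimator, because its likelihood is unbounded. The customary response is to report the highest local maximum instead. We prove that this estimator, with no constraint and no penalty, is strongly consistent, asymptotically normal and efficient in the quotient parameter space.

The reason is general. Whenever the density is a finite sum of terms $ae^{-b}$ with $a,b\ge0$ semialgebraic, all stationary points of the likelihood obey an exponential likelihood ratio bound, even though the supremum may be infinite. We also find the height of the spurious maxima. With $q$ latent dimensions, each superfluous component raises the highest local maximum of the log-likelihood by $(q+1)(q+2)\log n$ to first order, in every ambient dimension. This is the exact threshold penalty for selecting the number of components. For unrestricted Gaussian mixtures, the BIC penalty lies below it.

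## 1 Introduction

The PPCA model of Tipping and Bishop (1999a) explains an observation $x\in\mathbb R^p$ as $x=\mu+\mathbf Wz+\varepsilon$, with $z\sim\mathcal N(0,I_q)$ and $\varepsilon\sim\mathcal N(0,\sigma^2I_p)$. The matrix $\mathbf W$ is determined only up to a rotation. Following Wald (1949) and Redner (1981), Datta and Chakrabarty (2023) therefore study the consistency of maximum likelihood in a quotient space. They ask for rates and limit laws, and they suggest that the approach should reach other models whose geometry is regular enough.

The principal extension of PPCA is the mixture of several such models (Tipping and Bishop, 1999b), and there the approach stops. If one component is centred at an observation and shrinks to a point, the likelihood tends to infinity. Wald's conclusion, that the likelihood is uniformly small away from the true parameters, is false. No quotient repairs this.

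In practice one discards the degenerate solutions and keeps the best of the remaining local maxima. Some of these are nearly degenerate, with a component resting on a few almost coplanar observations. The number of such configurations grows with $n$, and they become ever thinner. Whether the rule works depends on how high these spurious maxima can be.

*This paper makes three contributions.*

1. We recover Wald's conclusion, in quantitative form, for the stationary points of a large class of models. No compactness, identifiability, continuity or boundedness of the likelihood is assumed.
2. We deduce that the highest local maximum for a mixture of PPCA is consistent and efficient. This covers unrestricted Gaussian mixtures in every dimension.
3. We determine the height of the highest local maximum when too many components are fitted.

*The plan is as follows.* Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 collects tools from real algebra. Section 5 states the results. Section 6 proves them from the lemmas of Section 7, whose proofs are in the appendix. Sections 8 and 9 discuss limitations and conclude.

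## 2 Background and Previous Work

The unboundedness of the normal mixture likelihood was noted by Kiefer and Wolfowitz (1956), and spurious maxima by Day (1969). Duda and Hart (1973) recommend the largest finite local maximum on empirical grounds. Some sequence of local maxima is known to be consistent (Peters and Walker, 1978), but that result does not say which one. In general models the highest one can be the wrong choice (Kraft and Le Cam, 1956; Ferguson, 1982).

The existing guarantees change the estimator or the parameter space; see Chen (2017) for a survey.

- Redner (1981) assumes compactness, as does the recent limit theory of Le et al. (2026).
- Hathaway (1985), Tanaka and Takemura (2006), and Coretto and Hennig (2023) constrain the scales. Greselin and Ingrassia (2013) develop such constraints for mixtures of factor analysers.
- Chen and Tan (2009) add a penalty.
- Seo and Kim (2012) choose among the roots by a likelihood from which influential observations have been deleted.

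Biernacki and Chrétien (2003) show that degeneracies attract the EM algorithm in one dimension. In that case one could also approach consistency by combining a lower bound on the variances at stationary points with the theorem of Tanaka and Takemura. We know of no earlier theorem for the unmodified rule, or for the height of the spurious maxima.

For restricted mixture models, penalised order selection is treated by Keribin (2000) and Gassiat and van Handel (2013). Drton, McCormack and Windisch (2026) treat the choice of $q$ in a single PPCA model.

Three ingredients below have known antecedents. The bracketing step follows Wong and Shen (1995). The homothety in Lemma 7.6 comes from the analysis of universal portfolios by Blum and Kalai (1999). Valuations have been applied to likelihood equations of a fixed size by Agostini et al. (2023). Our main new tool, Lemma 7.1, is uniform in the sample size and allows exponential factors.

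## 3 Problem Statement

**Notation.** The observations $X_1,X_2,\dots$ are i.i.d. with density $f_0$ on $\mathbb R^p$. For a model $f_\theta=f(\cdot\,;\theta)$ and densities $f,g$, put
$$\ell_n(\theta)=\sum_{i=1}^n\log f_\theta(X_i),\qquad \mathcal R_n(g)=\prod_{i=1}^n\frac{g(X_i)}{f_0(X_i)},\qquad h^2(f,g)=1-\int\sqrt{fg}.$$
The positive constants $c,C$ depend only on the model and on $f_0$, and may change from line to line.

**Tame models.** A set is semialgebraic if it is a Boolean combination of finitely many polynomial inequalities. A function is semialgebraic if its graph is. We call a family of densities *tame* if $\Theta\subset\mathbb R^d$ is semialgebraic and
$$f(x;\theta)=\sum_{j=1}^m a_j(x,\theta)\,e^{-b_j(x,\theta)},$$
where $a_j,b_j\ge0$ are semialgebraic on $\mathbb R^p\times\Theta$. After rescaling $a_j$ we may assume $b_j\ge1$. Examples include mixtures of factor analysers, their Student-$t$ versions with fixed rational degrees of freedom, and all submodels defined by polynomial constraints.

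A point $\theta$ with $\ell_n(\theta)>-\infty$ is *stationary* if $(\ell_n\circ\gamma)'(0)=0$ for every curve $\gamma:(-1,1)\to\Theta$ such that $\gamma(0)=\theta$ and both $\gamma$ and $\ell_n\circ\gamma$ are differentiable at $0$. Every local maximum with positive likelihood is stationary. In a smooth model, the stationary points are the roots of the likelihood equations.

**The mixture of PPCA model.** Fix $0\le q<p$. A *component* is a triple $\psi=(\mu,\mathbf W,\sigma^2)\in\mathbb R^p\times\mathbb R^{p\times q}\times(0,\infty)$. It has covariance $\Sigma=\mathbf W\mathbf W^T+\sigma^2I_p$, normal density $\varphi_\psi$, and *volume* $v(\psi)=(\det\Sigma)^{1/2}$. The space $\Theta_m$ consists of all $\theta=(\pi_j,\psi_j)_{j\le m}$ with positive weights summing to one, and
$$f_\theta=\sum_{j=1}^m\pi_j\varphi_{\psi_j}.$$
This model is tame. The case $q=0$ gives spherical Gaussian mixtures, and $q=p-1$ gives all Gaussian mixtures.

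For this model we always assume that $f_0=f_{\theta_0}$, where $\theta_0\in\Theta_{m_0}$ has $m_0$ distinct component laws. Relabelling components and rotating each $\mathbf W_j$ generate a compact group $G$ of isometries of $\Theta_{m_0}$. We give the quotient the metric $\bar d([\theta],[\theta'])=\min_{g\in G}|\theta-g\theta'|$. With $\mathcal C=G\theta_0$ we have $\bar d([\theta],[\theta_0])=\operatorname{dist}(\theta,\mathcal C)$, which is also the distance to the truth in Redner's quotient.

## 4 A primer on orders of magnitude

### 4.1 Ultrapowers

Fix a nonprincipal ultrafilter on $\mathbb N$. The real sequences $(y_N)$, identified when they agree for almost all $N$, form a real closed field ${}^*\mathbb R\supset\mathbb R$. A set or indexed family is *internal* if it arises in the same way from a sequence of sets or families. Exponentials are computed term by term. So are sums and maxima of internal families that arise from finite families. We use two standard principles.

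- *Transfer.* A first-order statement about internal objects holds if and only if it holds for almost all $N$.
- *Saturation.* An internal set covered by countably many internal sets is covered by finitely many of them.

### 4.2 Valuations

Let $S\in{}^*\mathbb R$ exceed every integer. Define the ring of *moderate* elements and its ideal of *negligible* elements:
$$\mathcal O_S=\{y:|y|\le S^l\text{ for some }l\in\mathbb N\},\qquad \mathfrak o_S=\{y:|y|\le S^{-l}\text{ for all }l\in\mathbb N\}.$$
Let $E\subset{}^*\mathbb R$ be a real closed field. Two nonzero elements of $E$ have the same *class* $[y]$ if their ratio is a unit of $\mathcal O_S$. The classes form an ordered $\mathbb Q$-vector space $\Gamma_S$, in which $[yy']=[y]+[y']$, and $[y]>0$ means $y\notin\mathcal O_S$. If $K\subset E\cap\mathcal O_S$ is a field, then $\dim\Gamma_S$ is at most the transcendence degree of $E$ over $K$.

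**Theorem 4.1** (Kaplansky, 1942; see also Prieß-Crampe, 1983). *In this setting there is an ordered field $k$ such that $E$ embeds, as an ordered field, in the field of Hahn series $\sum_{\gamma\in\Gamma_S}c_\gamma t^\gamma$ with $c_\gamma\in k$ and reverse well-ordered support. The embedding maps $K$ into $k$, and maps each $y\ne0$ to a series with leading exponent $[y]$.*

We also need the following fact.

> **(G)** For every finite subset of an ordered $\mathbb Q$-vector space, some $\mathbb Q$-linear functional is integer-valued and strictly increasing on that subset.

This follows from Gordan's theorem of the alternative, since no nontrivial nonnegative combination of positive elements is zero.

### 4.3 Definable families

The sets defined by first-order formulas in polynomials and $\exp$ form an o-minimal structure (Wilkie, 1996). Every definable family of such sets has finite VC dimension, and its members have a bounded number of connected components (van den Dries, 1998, Chapters 3 and 5).

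## 5 Theoretical Results

**Theorem 5.1.** *Let the model be tame. Let $f_0$ be a bounded density with a finite moment of some positive order, not necessarily in the model. For all $n\ge2$, with probability at least $1-Cn^{-2}$, every stationary point $\theta$ satisfies*
$$\mathcal R_n(f_\theta)\le n^C\exp\{-2n\,h^2(f_\theta,f_0)\}.$$

The Borel–Cantelli lemma gives at once:

**Corollary 5.2.** *Fix $a>0$. Almost surely, for all large $n$, every stationary point with $\mathcal R_n(f_\theta)\ge a$ satisfies $h^2(f_\theta,f_0)\le C\log n/n$.*

The remaining results concern mixtures of PPCA.

**Theorem 5.3 (Consistency and efficiency).** *Let $m=m_0$.*

*(a) Almost surely, for all large $n$, there is a highest stationary point, and every such point $\hat\theta_n$ is a local maximum. Moreover, $\bar d([\hat\theta_n],[\theta_0])\to0$ almost surely.*

*(b) Suppose that every true loading matrix has rank $q$. Let $H$ be the orthogonal complement of the tangent space of $\mathcal C$ in that of $\Theta_{m_0}$ at $\theta_0$. The Fisher information $\mathcal I$ is nonsingular on $H$. If $\tilde\theta_n$ is a measurably chosen point of $G\hat\theta_n$ nearest to $\theta_0$, then $\tilde\theta_n-\theta_0\in H$ and*
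$$\sqrt n\,(\tilde\theta_n-\theta_0)\Rightarrow\mathcal N(0,\mathcal I^{-1}).$$

Let $\Lambda_n(m)$ be the supremum of $\log\mathcal R_n(f_\theta)$ over the local maxima $\theta\in\Theta_m$, with $\sup\emptyset=-\infty$.

**Theorem 5.4 (Height of the spurious maxima).** *For every $m\ge m_0$,*
$$\frac{\Lambda_n(m)}{\log n}\ \overset{\mathbb P}{\longrightarrow}\ (m-m_0)(q+1)(q+2).$$
*The same limit holds for the supremum over all stationary points.*

Thus the polynomial factor in Theorem 5.1 cannot be removed.

Now fix $m_{\max}\ge m_0$ and $\kappa>0$. Let $\hat m_n$ maximise $\Lambda_n(m)-\kappa m\log n$ over $1\le m\le m_{\max}$. Computing $\hat m_n$ does not require knowledge of $f_0$.

**Corollary 5.5 (Threshold penalty).** *If $\kappa>(q+1)(q+2)$, then $\mathbb P(\hat m_n=m_0)\to1$. If $\kappa<(q+1)(q+2)$, then $\mathbb P(\hat m_n=m_{\max})\to1$.*

A component and its weight have $D=p(q+1)-q(q-1)/2+2$ free parameters, and BIC takes $\kappa=D/2$. This gives, for example:

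| Model | BIC selects $m_{\max}$ | BIC selects $m_0$ |
|---|---|---|
| $q=0$ (spherical) | $p=1$ | $p\ge3$ |
| $q=1$ | $p\le4$ | $p\ge6$ |
| $q=2$ | $p\le7$ | $p\ge8$ |
| $q=p-1$ (unrestricted) | every $p$ | no $p$, unless $m_{\max}=m_0$ |

## 6 Proof of theoretical results

### Proof of Theorem 5.1

We may assume that $n$ is large. Let $\mathbb E|X_1|^\alpha<\infty$, $R=n^{3/\alpha}$ and $Q=[-R,R]^p$. Outside an event of probability $Cn^{-2}$, the following four statements hold.

(i) *Every $X_i$ lies in $Q$ and satisfies $f_0(X_i)\ge n^{-3}(2R)^{-p}$.* This follows from Markov's inequality and a union bound.

(ii) *There is a constant $k$ such that, for every $\theta$, at most $k$ observations have $f_\theta(X_i)\ge n^2$.* Lemma 7.2 provides at most $n^C$ sets $B$. Each contains more than $k$ observations with probability at most $(2\|f_0\|_\infty/n)^{k+1}$, so a large $k$ suffices.

(iii) *With $N$ given by Lemma 7.1 for this $k$, the sample is $(N,n^A)$-regular for a constant $A$.* After identifying repeated arguments, only finitely many nonzero polynomials $g$ are involved, and the constant ones cause no difficulty. If $g$ has $r$ arguments, then $|g|\le n^C$ on $Q^r$. The Remez inequality (Brudnyi and Ganzburg, 1973) gives
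$$\operatorname{Leb}\{x\in Q^r:|g(x)|\le t\}\le CR^{pr}t^{1/\deg g}.$$
Take $t=n^{-A}$ with $A$ large, and sum over the $r$-tuples of distinct observations.

(iv) *For every function $\bar f$ of Lemma 7.2 and every index set $J$ with $|J|\le N$,*
$$\prod_{i\notin J}\sqrt{\bar f(X_i)/f_0(X_i)}\le n^C\Big(\int\sqrt{\bar ff_0}\Big)^{n-|J|}.$$
This is Markov's inequality, applied to polynomially many pairs $(\bar f,J)$.

Let $\theta$ be stationary, and let $I=\{i:f_\theta(X_i)\ge n^2\}$. By (ii), (iii) and Lemma 7.1, there is $J\supset I$ with $|J|\le N$ and $\prod_{i\in J}f_\theta(X_i)\le n^{AN}$. By (i), the indices in $J$ contribute a factor of at most $n^C$ to $\mathcal R_n(f_\theta)$.

For $i\notin J$ we have $f_\theta(X_i)\le\bar f(X_i)$, where $\bar f$ is the function that Lemma 7.2 assigns to $\theta$. By Cauchy–Schwarz,
$$\int\sqrt{\bar ff_0}\le\int\sqrt{f_\theta f_0}+\Big(\int(\bar f-f_\theta)_+\Big)^{1/2}\le e^{-h^2(f_\theta,f_0)+1/n}.$$
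Squaring (iv) completes the proof. ∎

### Proof of Theorem 5.3

(a) For a small $\epsilon>0$, the set $U=\{\theta:\operatorname{dist}(\theta,\mathcal C)\le\epsilon\}$ is compact in $\Theta_{m_0}$. On $U$, both $\log f_\theta(x)$ and its gradient in $\theta$ are bounded by $C(1+|x|^2)$. By Lemma 7.3(b), no point of $\partial U$ has density $f_0$. The uniform law of large numbers therefore gives, almost surely for large $n$,
$$\max_{\partial U}\ell_n\le\ell_n(\theta_0)-cn.\tag{6.1}$$
So the maximisers of $\ell_n$ over $U$ are local maxima with $\mathcal R_n\ge1$.

By Corollary 5.2 and Lemma 7.3(b), the stationary points with $\mathcal R_n\ge1$ converge to $\mathcal C$ uniformly. Hence the highest stationary points are eventually exactly the maximisers over $U$, and they converge to $\mathcal C$.

(b) A directional derivative of $f_\theta$ at $\theta_0$ has the form $\sum_jP_j\varphi_{\psi_j}$, with quadratic polynomials $P_j$. Distinct normal densities are linearly independent over the polynomials, as one sees by comparing their growth along a generic line. If the derivative vanishes, it follows that $\dot\pi_j=0$, $\dot\mu_j=0$ and
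$$\dot{\mathbf W}_j\mathbf W_j^T+\mathbf W_j\dot{\mathbf W}_j^T+\dot{(\sigma_j^2)}I_p=0.$$
Testing on $\ker\mathbf W_j^T$ shows that the last term is zero. Since $\mathbf W_j$ has rank $q$, we then get $\dot{\mathbf W}_j=\mathbf W_jA_j$ with $A_j$ skew-symmetric. The direction is thus tangent to $\mathcal C$, and $\mathcal I$ is nonsingular on $H$.

The first-order condition for a nearest point gives $\tilde\theta_n-\theta_0\in H$. So $\tilde\theta_n$ is a consistent maximum likelihood estimator in the model $U\cap(\theta_0+H)$. This model is smooth, has nonsingular information, and has a square-integrable Lipschitz bound for its log-density. Lemma 7.6 and Theorem 5.39 of van der Vaart (1998) give the limit law. ∎

### Proof of Theorem 5.4

Write $\beta=(m-m_0)(q+1)(q+2)$ and fix $\eta\in(0,1/2)$. Constants $C$ do not depend on $\eta$. We work on the event $\max_i|X_i|^2\le C\log n$, whose probability tends to one. On this event $f_0(X_i)\ge n^{-C}$ for all $i$.

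**Upper bound for stationary points.** It suffices to consider stationary $\theta$ with $\mathcal R_n(f_\theta)\ge1$. By Theorem 5.1 we may assume that all of them satisfy $h^2(f_\theta,f_0)\le C_0\log n/n$.

By Lemmas 7.3(c) and 7.4, at least $m_0$ components of $\theta$ lie in a fixed compact set, and all its components lie in $\Psi_n$. By Lemma 7.5, the components are standardised by a tuple of affine maps $(y_1,\dots,y_m)$ from a deterministic list of length at most $n^{\beta+C\eta}$.

For each tuple in the list, let $\mathcal V$ be the span of $f_0$ and the functions
$$P(y_j)\,e^{-|y_j|^2/2}\,\mathbf 1\{|y_j|\le\log n\},\qquad j\le m,\quad \deg P\le2\lceil3/\eta\rceil .$$
The dimension of $\mathcal V$ is bounded independently of $n$.

The $j$th component density is a multiple of $e^{-|y_j|^2/2}e^{P_j(y_j)}$, where $P_j$ is quadratic with coefficients $O(n^{-\eta})$. On $\{|y_j|\le\log n\}$, replace $e^{P_j}$ by its Taylor polynomial of order $\lceil3/\eta\rceil$ in $P_j$. The relative error is at most $n^{-2}$. Off that set, replace the component by zero. There its density and its mass are smaller than every power of $1/n$, because $v(\psi_j)\ge n^{-C}$.

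Add $n^{-2}f_0$ to the resulting mixture and normalise. We obtain a density $g\in\mathcal V$ with
$$\|g-f_\theta\|_1\le Cn^{-2},\qquad g(X_i)\ge(1-Cn^{-2})f_\theta(X_i)\quad(i\le n).$$
Hence $\mathcal R_n(f_\theta)\le2\mathcal R_n(g)$. Also, $g$ belongs to the convex set of densities in $\mathcal V$ with $h^2(\cdot,f_0)\le2C_0\log n/n$.

Apply Lemma 7.6 to each of these convex sets, taking $e^u$ to be $n^\eta$ times the length of the list. A union bound shows that, with probability tending to one, every stationary point satisfies
$$\log\mathcal R_n(f_\theta)\le(\beta+C\eta)\log n .$$

**Lower bound for local maxima.** Let $k=m-m_0$, and take $I_l,\lambda_l,U_l$ for $l\le k$ from Lemma 7.7. Put $\chi(t)=(q+2)\log t-t$ and $Z=\{t>0:\chi(t)\ge\max\chi-1\}$. Consider the mixtures
$$\Big(1-\sum_l\frac{t_l}n\Big)f_\vartheta+\sum_l\frac{t_l}n\varphi_{\psi_l},\qquad \vartheta\in U,\quad t_l\in Z,\quad\psi_l\in U_l,$$
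where $U\subset\Theta_{m_0}$ is the set in (6.1). The variables $(\vartheta,t_l,\psi_l)$ are coordinates on $\Theta_m$, and here they range over a compact product.

At an observation in $I_l$, the $l$th added term is at least $cn^{q+1-\eta}$ and all other terms are bounded. At every remaining observation, $f_\vartheta\ge n^{-C}$ and the added terms are smaller than every power of $1/n$. Therefore, uniformly on the product,
$$\ell_n=\ell_n'(\vartheta)+\sum_{l=1}^k\big\{\lambda_l(\psi_l)+\chi(t_l)-(q+2)\log n\big\}+o(1).\tag{6.2}$$
Here $\ell'_n$ is the $m_0$-component log-likelihood with the observations in $\bigcup_lI_l$ removed. Removing them changes it by $O(1)$ on $U$.

At a boundary point of the product, one of $\ell_n'$, $\lambda_l$, $\chi$ is at least $1$ below its maximum. For $\ell_n'$ this follows from (6.1). By (6.2), $\ell_n$ attains its maximum over the product at an interior point, which is a local maximum in $\Theta_m$.

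Since $\lambda_l\ge(q+2)(q+2-\eta)\log n-C$ on $U_l$, taking $\vartheta=\theta_0$ in (6.2) gives
$$\Lambda_n(m)\ge k(q+2)(q+1-\eta)\log n-C.$$
Let $\eta\downarrow0$ in both bounds. ∎

### Proof of Corollary 5.5

For $m<m_0$, Theorem 5.1 and Lemma 7.3(a) give $\Lambda_n(m)\le-cn$ with probability tending to one. For $m\ge m_0$, the criterion divided by $\log n$ converges to an affine function of $m$ with slope $(q+1)(q+2)-\kappa$. ∎

## 7 Auxiliary Lemmas

The first two lemmas concern any tame model. Let $k_0\subset\mathbb R$ be a countable field containing the coefficients that define the model. Enumerate as $g_1,g_2,\dots$ the polynomials over $k_0$ in finitely many vectors of $\mathbb R^p$. A sample $x_1,\dots,x_n$ is *$(N,T)$-regular* if $T\ge\max(n,N,2)$ and every nonzero value of $g_1,\dots,g_N$ at sample points has modulus in $[1/T,T]$. Repeated arguments are allowed.

The key lemma is deterministic. It says that, at a stationary point, any very large density values are offset by a bounded number of very small ones.

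**Lemma 7.1 (Balance).** *For every $k$ there is $N$ with the following property. If the sample is $(N,T)$-regular, $\theta$ is stationary, and $I$ is a set of at most $k$ indices, then some index set $J\supset I$ satisfies*
$$|J|\le N,\qquad\prod_{i\in J}f(x_i;\theta)\le T^N.$$

**Lemma 7.2.** *Let $Q=[-R,R]^p$ with $R=n^{3/\alpha}$. There are at most $n^C$ pairs $(\bar f,B)$, with $\bar f\ge0$ and $\operatorname{Leb}(B)\le2n^{-2}$, such that for every $\theta$ one pair satisfies*
$$\min(f_\theta,n^2)\le\bar f\ \text{ on }Q,\qquad\int(\bar f-f_\theta)_+\le n^{-2},\qquad Q\cap\{f_\theta\ge n^2\}\subset B.$$

From now on $\eta\in(0,1/2)$ is fixed. Apart from Lemma 7.6, the remaining lemmas concern mixtures of PPCA.

**Lemma 7.3.** *Let $\theta$ range over $\Theta_m$.*

*(a) If $m<m_0$, then $\inf_\theta h(f_\theta,f_0)>0$.*

*(b) If $m=m_0$, then $h(f_\theta,f_0)\to0$ implies $\operatorname{dist}(\theta,\mathcal C)\to0$.*

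*(c) There are $c>0$ and a compact set $\mathcal K$ of components such that, if $h(f_\theta,f_0)\le c$, then at least $m_0$ components of $\theta$ lie in $\mathcal K$ and have weight at least $c$.*

**Lemma 7.4.** *With probability tending to one, every component of every stationary point with $\mathcal R_n(f_\theta)\ge1$ belongs to*
$$\Psi_n=\{\psi:\ |\mu|^2+\operatorname{tr}\Sigma\le C\log n,\ \ v(\psi)\ge n^{-(q+2)-2\eta}\}.$$

An invertible affine map of $\mathbb R^p$ *standardises* $\psi$ if it sends $\varphi_\psi$ to a law whose mean and covariance are within $n^{-\eta}$ of $0$ and $I_p$.

**Lemma 7.5.** *For large $n$, some list of at most $n^{(q+1)(q+2)+C\eta}$ affine maps contains a standardising map for every $\psi\in\Psi_n$. For a fixed compact set of nondegenerate normal laws, $n^{C\eta}$ maps suffice.*

**Lemma 7.6.** *Let $\mathcal G\ni f_0$ be a convex set of densities in a linear space of dimension $r$. Suppose that $h^2(g,f_0)\le M/n$ on $\mathcal G$. For $u>0$, with probability at least $1-2e^{-u}$,*
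$$(1-\eta)\sup_{g\in\mathcal G}\log\mathcal R_n(g)\le(1+\eta)u+2\eta M+r\log(2/\eta).$$

**Lemma 7.7.** *Fix $k$. With probability tending to one, there are disjoint sets $I_1,\dots,I_k$ of $q+2$ indices each, whose observations satisfy $|X_i|\le C$, with the following property. Put*
$$\lambda_l(\psi)=\sum_{i\in I_l}\log\varphi_\psi(X_i),\qquad U_l=\{\psi:\lambda_l(\psi)\ge\sup\lambda_l-1\}.$$
*Then $U_l$ is compact and nonempty, and every $\psi\in U_l$ satisfies*
$$\varphi_\psi(X_i)\ge cn^{q+2-\eta}\quad(i\in I_l),\qquad\varphi_\psi(X_i)\le e^{-(\log n)^2/4}\quad(i\notin I_l).$$

## 8 Limitations and Broader Impact

The dimensions are fixed, and the proof gives no explicit constant in Theorem 5.1. The data must have a density, so rounded data are excluded. Densities given by an integral over a continuous latent variable are covered only when the integral has the tame form. The case $\kappa=(q+1)(q+2)$ of Corollary 5.5 is left open.

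Our results concern the exact highest local maximum. A few runs of EM may miss the spurious maxima of Theorem 5.4. In the overfitting regime of Corollary 5.5, a more thorough search can therefore make model selection worse.

## 9 Conclusion

In a tame model, the degeneracies that make the likelihood infinite cannot produce a stationary point whose likelihood ratio exceeds a power of $n$. For mixtures of PPCA, this justifies the use of the highest local maximum and gives its limit law in the quotient space. The exact power, $(q+1)(q+2)$ per superfluous component, determines which penalties recover the number of components.

## Appendix: Proofs of auxiliary lemmas

### Proof of Lemma 7.1

Suppose that every $N$ has a counterexample, and pass to the ultrapower. We obtain internal objects $n$, $(x_i)$, $\theta$, a number $T\ge n$ exceeding every integer, and a set $I$ of at most $k$ indices, such that
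$$\prod_{i\in J}f(x_i;\theta)\notin\mathcal O_T\qquad\text{for every finite }J\supset I.\tag{A.1}$$
For $S\ge T$, an internal sum of at most $mn$ elements of $\mathcal O_S$ lies in $\mathcal O_S$, because it has a term of largest modulus. The same holds for $\mathfrak o_S$. We use both facts without further mention.

**Step 1: the likelihood equations.** By regularity, every nonzero value of a polynomial over $k_0$ at the points $x_i$ is a unit of $\mathcal O_T$. So the field generated by $k_0$ and the coordinates of all the $x_i$ lies in $\mathcal O_T$. Its real closure $K\subset{}^*\mathbb R$ does too, since the roots of a monic polynomial with moderate coefficients are moderate.

Let $E\subset{}^*\mathbb R$ be the real closure of $K(\theta)$. Let $u=(u_1,\dots,u_s)$, with $s\le d$, be a transcendence basis of $E$ over $K$. The elements of $E$ are the values $F(u)$ of functions $F$ that are semialgebraic over $K$.

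The point $u$ lies in no $K$-semialgebraic set with empty interior. Hence each such $F$ is differentiable near $u$, and each $K$-semialgebraic set containing $u$ contains a neighbourhood of it. The gradient $\partial y\in E^s$ of $y=F(u)$ is therefore well defined. Every derivation $\delta$ from $E$ to an extension field that vanishes on $K$ satisfies $\delta y=\langle\delta u,\partial y\rangle$.

In particular, $\theta=F(u)$ for a differentiable map $F$ that sends a neighbourhood of $u$ into $\Theta$. This map involves finitely many parameters, so it is internal. Put
$$a_{ij}=a_j(x_i,\theta)\in E,\qquad b_{ij}=b_j(x_i,\theta)\in E,\qquad r_{ij}=\frac{a_{ij}e^{-b_{ij}}}{f(x_i;\theta)}\in{}^*\mathbb R.$$
Then $\sum_jr_{ij}=1$. We omit the pairs with $a_{ij}=0$, for which $\partial a_{ij}=0$. Stationarity along $F$ and transfer give
$$\sum_{i,j}r_{ij}\Big(\frac{\partial a_{ij}}{a_{ij}}-\partial b_{ij}\Big)=0.\tag{A.2}$$

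**Step 2: equations for orders of magnitude.** Fix $S\ge T$. The space $\Gamma_S$ has dimension at most $s$, so it is countable. Let $y$ run over positive representatives of its classes, and let $l\in\mathbb N$. The internal sets $\{(i,j):S^{-l}\le a_{ij}/y\le S^l\}$ cover all pairs. By saturation, $[a_{ij}]$ takes finitely many values, each on an internal set. The same holds for $[b_{ij}]$.

We claim that, for every $\mathbb Q$-linear $\omega:\Gamma_S\to\mathbb Q$, there are internal families $\epsilon_{ij},\epsilon'_{ij}\in\mathfrak o_S$ with
$$\sum_{i,j}r_{ij}\big(\omega[a_{ij}]+\epsilon_{ij}\big)=\sum_{i,j}r_{ij}b_{ij}\big(\omega[b_{ij}]+\epsilon'_{ij}\big).\tag{A.3}$$

Embed $E$ in a Hahn field by Theorem 4.1. The formula
$$\delta\sum c_\gamma t^\gamma=\sum\omega(\gamma)c_\gamma t^\gamma$$
defines a derivation that vanishes on $K$. For nonzero $y\in E$, the series $\delta y/y-\omega[y]$ is zero or has negative leading exponent. Its modulus is therefore at most some $\epsilon_y\in E\cap\mathfrak o_S$. Thus $\xi=\delta u$ solves the inequalities
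$$\big|\langle\xi,\partial y\rangle/y-\omega[y]\big|\le\epsilon_y .\tag{A.4}$$
These are linear in $\xi$, with coefficients in $E$. By Fourier–Motzkin elimination, any finitely many of them have a solution in $E^s$.

Now let $y$ range over the $a_{ij}$ and $b_{ij}$, and replace the right side of (A.4) by $S^{-l}$, for a fixed $l\in\mathbb N$. This defines an internal family of convex subsets of ${}^*\mathbb R^s$, any $s+1$ of which intersect. By Helly's theorem and transfer, they all intersect.

Choose $\xi$ to minimise the largest of the left sides of (A.4) over this family. A minimiser exists by transfer, since this is a linear programme. The minimum is at most $S^{-l}$ for every $l$, so it lies in $\mathfrak o_S$. Pairing (A.2) with $\xi$ proves (A.3).

**Step 3: large exponents carry little weight.** Call a pair *large* if $b_{ij}\notin\mathcal O_T$. The large pairs form an internal set by Step 2. Take $S=T$, and use (G) to choose $\omega$ with $\omega[b_{ij}]\ge1$ for all large pairs.

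The left side of (A.3) is moderate. A pair that is not large has $[b_{ij}]=0$, since $b_{ij}\ge1$, so its term on the right is negligible. The term of a large pair is at least $r_{ij}b_{ij}/2$. Thus $r_{ij}b_{ij}\in\mathcal O_T$, and
$$r_{ij}\in\mathfrak o_T\quad\text{for every large pair.}\tag{A.5}$$

**Step 4: every large pair satisfies $r_{ij}<b_{ij}^{-2}$.** Suppose not. Let $B$ be the largest $b_{ij}$ among the large pairs that violate this inequality. Take $S=e^{\sqrt B}\ge T$, and note that $B\in\mathcal O_S$. By (G), choose $\omega$ on $\Gamma_S$ that is integer-valued and strictly increasing on the classes $[a_{ij}]$.

If $b_{ij}\in\mathcal O_S$, then $[b_{ij}]=0$. Otherwise $b_{ij}>B$, so $r_{ij}b_{ij}<1/b_{ij}\in\mathfrak o_S$. Hence (A.3) gives
$$\sum_{i,j}r_{ij}\,\omega[a_{ij}]\in\mathfrak o_S.\tag{A.6}$$

Let $j(i)$ maximise $r_{ij}$. Then $r_{ij(i)}\ge1/m$, so this pair is not large, by (A.5). In particular $e^{b_{ij(i)}}\le S$. It follows that $a_{ij}/a_{ij(i)}$ equals $r_{ij}e^{b_{ij}}$ times a unit of $\mathcal O_S$. This has three consequences.

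- If $[a_{ij}]<[a_{ij(i)}]$, then $r_{ij}\in\mathfrak o_S$.
- If $[a_{ij}]>[a_{ij(i)}]$, then $b_{ij}>\sqrt B$. The pair is large, so $r_{ij}\in\mathfrak o_T$.
- The pair that defines $B$ is of the second kind, because $B^{-2}e^B\notin\mathcal O_S$.

Let $\rho$ be the sum of $r_{ij}(\omega[a_{ij}]-\omega[a_{ij(i)}])$ over the pairs of the second kind. Then $\rho\in\mathfrak o_T$ and $\rho\ge B^{-2}$. Equation (A.6) becomes
$$\sum_i\omega[a_{ij(i)}]+\rho\in\mathfrak o_S\subset\mathfrak o_T .$$
The first sum is an internal integer that lies in $\mathfrak o_T$, so it is zero. Then $\rho\in\mathfrak o_S$, which contradicts $\rho\ge B^{-2}$.

**Step 5: conclusion.** Return to $S=T$. By Step 4, the right side of (A.3) is negligible. So $\sum_{i,j}r_{ij}\omega[a_{ij}]\in\mathfrak o_T$ for every $\omega$.

For each $i$, let $a_i^*$ be the smallest $a_{ij}$ among those with $r_{ij}\ge T^{-2}$, and put $\gamma_i=[a_i^*]$. Then $f(x_i;\theta)\le T^2a_i^*$. By (A.1),
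$$\sum_{i\in J}\gamma_i>0\quad\text{for every finite }J\supset I.\tag{A.7}$$

Suppose that $\omega$ is integer-valued and nondecreasing on the classes $[a_{ij}]$. The pairs with $r_{ij}<T^{-2}$ have total weight at most $m/T$. So $\sum_i\omega(\gamma_i)$ exceeds $\sum_{i,j}r_{ij}\omega[a_{ij}]$ by at most an infinitesimal. Being an internal integer, it satisfies
$$\sum_i\omega(\gamma_i)\le0.\tag{A.8}$$

Let $J_0$ consist of $I$ and the indices at which $\gamma_i$ takes a negative value that occurs only finitely often. This set is finite, and $\gamma^*=\sum_{i\in J_0}\gamma_i>0$ by (A.7).

If a negative value $\gamma$ occurs infinitely often, then (A.7) gives $\gamma^*+l\gamma>0$ for all $l\in\mathbb N$. So $\gamma$ belongs to the convex subspace
$$\Delta=\{\gamma\in\Gamma_T:\ l|\gamma|<\gamma^*\text{ for all }l\in\mathbb N\}.$$
Apply (G) in the ordered space $\Gamma_T/\Delta$ to the images of $0$, $\gamma^*$ and the $[a_{ij}]$. The resulting $\omega$ is admissible in (A.8). It satisfies $\omega(\gamma^*)>0$, and $\omega(\gamma_i)\ge0$ for all $i\notin J_0$. This contradicts (A.8). ∎

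### Proof of Lemma 7.2

Divide $Q$ into $L^p$ equal closed cubes. Let $D=D(\theta,t)=\{f_\theta\ge t\}$, and let $D^+$ be the union of the cubes that meet $D$.

At most $CL^{p-1}$ cubes meet both $D$ and its complement. To see this, take in such a cube a face of least dimension $e\ge1$ that meets both sets. If $e=1$, the edge contains an endpoint of a component of $D$ on a grid line. If $e\ge2$, the boundary of the face lies entirely in one of the two sets. The other set, intersected with the plane of the face, then has a component inside the face. There are $O(L^{p-e})$ grid planes of dimension $e$, each with boundedly many components by Section 4.3. This proves the count, and so $\operatorname{Leb}(D^+\setminus D)\le C(2R)^p/L$.

Choose $L\le n^C$ so that this bound is at most $n^{-4}/2$. Put $\epsilon=1/\lceil2n^2(2R)^p\rceil$, and define
$$\bar f=\epsilon\mathbf 1_Q+\epsilon\sum_{l=1}^{n^2/\epsilon}\mathbf 1_{D^+(\theta,l\epsilon)},\qquad B=D^+(\theta,n^2).$$
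Then $\bar f\ge\min(f_\theta,n^2)$ on $Q$. The other bounds follow from $\epsilon\sum_l\mathbf 1_{D(\theta,l\epsilon)}\le f_\theta$ and $\operatorname{Leb}D(\theta,n^2)\le n^{-2}$.

The pair $(\bar f,B)$ depends only on which cubes meet which sets $D(\theta,l\epsilon)$. This relation between $\theta$ and a pair (cube, level) is definable, so it has finite VC dimension. The Sauer–Shelah lemma bounds the number of patterns by $n^C$. ∎

### Proof of Lemma 7.3

Consider a sequence of parameters with $h(f_\theta,f_0)\to0$. Pass to a subsequence along which the weights converge. The mixtures are tight, so each component with positive limiting weight is tight. Its parameters therefore converge along a further subsequence. The limiting normal laws are nondegenerate, because their mixture has the density $f_0$.

Finite normal mixtures are identifiable (Yakowitz and Spragins, 1968). So the limiting laws are exactly the $m_0$ true ones, possibly with repetitions. A covariance $\Sigma$ determines $\sigma^2$ as its least eigenvalue, and then determines $\mathbf W$ up to rotation. All three statements follow by contradiction. In (c), take $\mathcal K$ to be a compact neighbourhood of the components that represent the true laws. ∎

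### Proof of Lemma 7.4

With probability tending to one, $\max_i|X_i|^2\le C\log n$ and the conclusion of Theorem 5.1 holds. We may also assume that, for each $0\le k\le q$, any $k+2$ observations span a simplex whose $(k+1)$-dimensional volume $V$ satisfies
$$V^{p-k}\ge n^{-(k+2)-\eta}.\tag{A.9}$$
Indeed, $f_0$ is at most a multiple of a spherical normal density. Under that density, $V$ is a multiple of a product of independent variables $\chi_p,\dots,\chi_{p-k}$. Thus $\mathbb EV^{-\alpha}<\infty$ for $0<\alpha<p-k$, and Markov's inequality with a union bound gives (A.9).

Let $\theta$ be stationary with $\mathcal R_n(f_\theta)\ge1$. By Lemma 7.3(c), $f_\theta(X_i)\ge n^{-C}$ for all $i$. Fix a component $\psi$, with volume $v$ and $k=\operatorname{rank}\mathbf W$. Put
$$w_i=\frac{\varphi_\psi(X_i)}{nf_\theta(X_i)},\qquad\mathbf S=\sum_iw_i(X_i-\mu)(X_i-\mu)^T.$$
The likelihood equations read
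$$\sum_iw_i=1,\qquad\mu=\sum_iw_iX_i,\qquad(\mathbf S-\Sigma)\Sigma^{-1}\mathbf W=0,\qquad\operatorname{tr}\big(\Sigma^{-2}(\mathbf S-\Sigma)\big)=0.$$
So $\mathbf S=\Sigma$ on the range of $\mathbf W$, and $\mathbf S$ has trace $(p-k)\sigma^2$ on the orthogonal complement. This has two consequences. First, $|\mu|^2+\operatorname{tr}\Sigma=\sum_iw_i|X_i|^2\le C\log n$. Second, the weighted covariance of the points $y_i=\Sigma^{-1/2}(X_i-\mu)$ has at least $k+1$ eigenvalues that are at least $1$.

We have $w_i\le n^Cv^{-1}e^{-|y_i|^2/2}$. Put $\rho^2=C_1(\log n+\log_+(1/v))$, with $C_1$ so large that
$$4\sum_{|y_i|>\rho}w_i|y_i|^2<1.$$
We claim that at least $k+2$ points satisfy $|y_i|\le\rho$. Otherwise, there is a unit vector $e$ in the span of the top $k+1$ eigenvectors such that $\langle e,y_i\rangle$ equals a constant $a$ on all those points, with $|a|\le\rho$. The weighted variance of $\langle e,y_i\rangle$ is at least $1$. But it is at most $\sum_iw_i(\langle e,y_i\rangle-a)^2<1$, a contradiction.

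Let $s_1^2\ge\dots\ge s_p^2$ be the eigenvalues of $\Sigma$, so that $v=s_1\cdots s_k\sigma^{p-k}$. The simplex spanned by $k+2$ such observations has $V\le(2\rho)^{k+1}s_1\cdots s_k\sigma$. Since $s_l\le C\rho$, inequality (A.9) gives $n^{-(q+2)-\eta}\le\rho^Cv$. For large $n$ this forces $v\ge n^{-(q+2)-2\eta}$. ∎

### Proof of Lemma 7.5

For a compact set of laws, use the whitening maps of a net of mesh $cn^{-\eta}$. It then suffices to find $(\log n)^Cn^{(q+1)(q+2+2\eta)}$ affine maps such that each $\psi\in\Psi_n$ is sent by one of them into a fixed compact set of nondegenerate normal laws.

Take a $q$-dimensional affine subspace containing $\mu+\operatorname{range}\mathbf W$. By choosing a maximal minor, we can permute the coordinates so that it is a graph $x''=\mathbf Bx'+b$ over $x'\in\mathbb R^q$, with all entries of $\mathbf B$ at most $1$ in modulus.

Under $\varphi_\psi$, let $t_1^2,\dots,t_q^2$ be the eigenvalues of the covariance of $x'$. Let $y_1,\dots,y_q$ be the corresponding centred and standardised principal coordinates. Let $\tilde\sigma$ be a power of two within a factor $2$ of $\sigma$, and set
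$$(y_{q+1},\dots,y_p)=(x''-\mathbf Bx'-b)/\tilde\sigma .$$
These last coordinates involve only the noise. So $y$ is centred and has bounded covariance. Moreover,
$$(\det\operatorname{Cov}y)^{1/2}=\frac{v}{t_1\cdots t_q\,\tilde\sigma^{p-q}},$$
which is bounded below by eigenvalue interlacing. Hence $cI\preceq\operatorname{Cov}y\preceq CI$ and $t_1\cdots t_q\sigma^{p-q}\asymp v$.

Round the coefficients of $x'$ and the constant terms in $y$ to multiples of $1/\log n$. Since $\mathbb E_\psi|x|^2\le C\log n$, this changes $y$ by $o(1)$ in mean square. Its law therefore stays in a fixed compact set.

Each coordinate has $q+1$ rounded coefficients. Each coefficient has at most $(\log n)^C/t_l$ possible values for $l\le q$, and at most $(\log n)^C/\sigma$ for $l>q$. The permutation and the dyadic sizes of $t_1,\dots,t_q,\sigma$ can be chosen in at most $(\log n)^C$ ways. For each choice, the number of maps is at most
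$$(\log n)^C(t_1\cdots t_q\sigma^{p-q})^{-(q+1)}\le(\log n)^Cn^{(q+1)(q+2+2\eta)}.\qquad∎$$

### Proof of Lemma 7.6

The space has finite dimension, so we may identify functions that agree almost everywhere. Then $\mathcal G$ is bounded. Let $\Pi$ be the uniform probability measure on $\mathcal G$ in its affine hull.

For $\bar g=(g+f_0)/2$,
$$\int\frac{f_0^2}{\bar g}=1+\int\frac{(f_0-g)^2}{2(f_0+g)}\le1+2h^2(g,f_0).$$
By Fubini's theorem and Markov's inequality, with probability at least $1-2e^{-u}$,
$$\int\mathcal R_n(g)\,d\Pi\le e^u,\qquad\int\mathcal R_n(\bar g)^{-1}d\Pi\le e^{2M+u}.$$

For any $g^*\in\mathcal G$, the map $g\mapsto(1-\eta)g^*+\eta\bar g$ is a homothety of ratio $\eta/2$ that sends $\mathcal G$ into itself. The concavity of $\log\mathcal R_n$ and Jensen's inequality give
$$e^u\ge(\eta/2)^r\,\mathcal R_n(g^*)^{1-\eta}\int\mathcal R_n(\bar g)^\eta d\Pi\ge(\eta/2)^r\,\mathcal R_n(g^*)^{1-\eta}e^{-\eta(2M+u)}.\qquad∎$$

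### Proof of Lemma 7.7

**Finding thin tuples.** Fix small balls around the vertices of a $q$-simplex and around its barycentre. Consider $q+2$ distinct observations, one in each ball. Let $F$ be the affine hull of the first $q+1$, and let $\delta$ be the distance from the last one to $F$. Define $\tau$ by $\tau^{p-q}=n^{-(q+2)+\eta}$, and call the tuple *thin* if $\delta\le\tau$.

A given tuple of indices is thin with probability $\asymp\tau^{p-q}$. In a thin tuple, every point lies within $C\tau$ of the affine hull of the others. Also, an observation lies within distance $t$ of a given $q$-dimensional affine subspace with probability at most $Ct^{p-q}$. So two tuples with different index sets are both thin with probability at most $C\tau^{2(p-q)}$.

The number of thin tuples therefore has mean $\asymp n^\eta$ and variance $O(n^\eta+n^{2\eta-1})$. It is positive with probability tending to one.

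The expected number of thin tuples with $\delta\le\tau/n$ is $O(n^{\eta-1})$. The expected number for which a further observation lies within $\tau(\log n)^2$ of $F$ is $O(n^{2\eta-q-1}(\log n)^{2p})$. Both tend to zero, so we may assume that neither kind occurs. We may also assume that $\max_i|X_i|^2\le C\log n$. Using $k$ disjoint translates of the configuration of balls gives $I_1,\dots,I_k$.

**The components fitted to a thin tuple.** The empirical covariance of a thin tuple has $q$ eigenvalues of order $1$ and one of order $\delta^2$. The others are zero. Let $A(\psi)$ be the mean squared Mahalanobis distance of the points of the tuple from $\mu$. Then
$$\lambda_l(\psi)=-\tfrac{q+2}2\big(\log\det\Sigma+A(\psi)\big)+\text{const}.$$
The Tipping–Bishop fit to the tuple makes the bracket equal to $2(p-q)\log\delta+O(1)$.

For any $\psi$, with leading covariance eigenvalues $s_1^2,\dots,s_q^2$, the trace rearrangement inequality gives
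$$A(\psi)\ge c\Big(\sum_{j\le q}s_j^{-2}+\frac{\delta^2}{\sigma^2}\Big).$$
Moreover,
$$\log\det\Sigma-2(p-q)\log\delta=\sum_{j\le q}\log s_j^2+(p-q)\log\frac{\sigma^2}{\delta^2}.$$
It follows that $\sup\lambda_l$ is finite, and that $s_j\asymp1$, $\sigma\asymp\delta$ and $A(\psi)\le C$ on $U_l$. Hence $U_l$ is compact, and
$$\varphi_\psi(X_i)\ge c\,\delta^{-(p-q)}\ge cn^{q+2-\eta}\qquad(i\in I_l).$$

The $q+1$ points that span $F$ form a uniformly nondegenerate simplex, and they lie within $C\delta$ of $\mu+\operatorname{range}\mathbf W$. Thus every point of the latter subspace with norm $O(\sqrt{\log n})$ lies within $C\delta\sqrt{\log n}$ of $F$. An observation at Mahalanobis distance at most $\log n$ therefore lies within $C\tau\log n$ of $F$. This is excluded for $i\notin I_l$. For such $i$ and large $n$,
$$\varphi_\psi(X_i)\le C\delta^{-(p-q)}e^{-(\log n)^2/2}\le e^{-(\log n)^2/4}.\qquad∎$$
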